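# Data Selection without Loss Queries: The Value of Adaptivity under Hölder Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is gained by querying the model in data selection, where a small weighted sample must estimate the total loss of a dataset in $\mathbb R^d$ and the loss is Hölder continuous with exponent $z$. We show that on every dataset, $O(s)$ points chosen with no query at all have error within a factor $O((\log s)^\beta)$ of the best fully adaptive algorithm that evaluates the loss $s$ times. Here $\beta=z/2$ for $z\le1$ and $\beta=1$ for $z>1$. The factor depends on neither the dimension nor the size of the dataset.

The exponent is optimal for every $z$: on some datasets, one round of queries gains a factor $\Omega((\log s/\log\log s)^\beta)$. Thus the value of queries jumps from about $\sqrt{\log s}$ to about $\log s$ as $z$ passes $1$. The proof also determines the optimal error on each dataset, up to the same factor, in terms of a new clustering cost.

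## 1 Introduction

Running a large model on a whole dataset is often unaffordable. Data selection replaces the dataset $\mathcal D$ by a small sample $S$ with weights $w$, in the hope that

$$\Delta(S):=\Big|\sum_{e\in\mathcal D}\ell(e)-\sum_{e\in S}w(e)\ell(e)\Big|$$

is small, where $\ell$ is the loss of the model. Embeddings of the data are cheap, while each value of $\ell$ costs one inference.

Building on Sener and Savarese [SS18], Axiotis et al. [ACH+24] treat losses that are Hölder continuous in the embedding, with exponent $z$ and constant $\lambda$. They cluster the data, query the loss at the $k$ centers, and use the answers to sample $O(\varepsilon^{-2})$ points. With constant probability, $\Delta(S)\le\varepsilon(\sum_e\ell(e)+2\lambda\Phi_{k,z})$, where $\Phi_{k,z}$ is the $(k,z)$-clustering cost. They also formulate the problem with several rounds of queries. Their work leaves three matters open.

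(1) The queries are motivated by a lower bound that is proved only for uniform sampling. Can a sampler that sees only the embeddings reach the same guarantee?

(2) The clustering cost can greatly overstate the difficulty of a dataset. Points spread over a high-dimensional sphere have no good clustering, yet every Lipschitz loss is nearly constant on most of them. Which quantity governs the error on a given dataset?

(3) An algorithm could use its queries in far more elaborate ways, for instance to learn a model of the loss. What is the largest factor that queries can gain, over all datasets and with any number of rounds?

### 1.1 Our Approach and Contribution

The dataset is a multiset of $n$ points in $\mathbb R^d$. By scaling, we take $\lambda=1$.

**Assumption 1.** The loss $\ell:\mathcal D\to\mathbb R_+$ satisfies $|\ell(x)-\ell(y)|\le\|x-y\|^z$ for all $x,y\in\mathcal D$. We call such a loss *admissible*.

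The *error* of a method is its worst root-mean-square error over admissible losses. Let $\mathrm{Free}_s(\mathcal D)$ be the optimal error of a weighted sample of size $s$ chosen without queries. Let $\mathrm{Opt}_s(\mathcal D)$ be the optimal error of an arbitrary algorithm that evaluates $\ell$ at $s$ points. Throughout,

$$\beta=z/2\quad\text{if }0<z\le1,\qquad\qquad\beta=1\quad\text{if }z>1.$$

Our main idea is to cluster the data as the losses see it. An ensemble of admissible losses represents each point by its vector of loss values. The *observable clustering cost* $\Psi_k(\mathcal D)$ is the largest $k$-median cost of such a representation (Definition 6).

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every dataset, every $z>0$, every $s\ge2$ and $k=20000s$.*

*(a) Some query-free rule of size at most $4k$ has error at most $4\Psi_k/\sqrt k$. It is unbiased, and its weights are nonnegative and sum to $n$.*

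*(b) For every adaptive algorithm with $s$ evaluations, there is an admissible loss whose total it misses, with probability at least $1/2$, by at least*
$$\frac{c\,\Psi_k}{\sqrt s\,(\log s)^\beta}.$$

*In particular, $\mathrm{Free}_{80000s}(\mathcal D)\le C(\log s)^\beta\,\mathrm{Opt}_s(\mathcal D)$. With $\beta=1$, all of this holds for Lipschitz losses on any finite metric space.*

This answers the second question and gives an upper bound for the third. We have not optimized the constants. The next theorem shows that the logarithm is needed, with exactly this exponent.

**Theorem 3.** *For every $z>0$ there are $c,C>0$ such that, for every large $s$, some Euclidean dataset has the following properties.*

*(a) For every query-free rule of size at most $s$, even with signed weights, there is an admissible loss on which $\Delta(S)\ge cn/\sqrt s$ with probability at least $1/2$.*

*(b) After one round of at most $s^{3/4}$ queries, one can select any number $s'\ge(\log s)^2$ of equally weighted points with error at most*
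$$C\Big(\frac{\log\log s}{\log s}\Big)^{\beta}\frac n{\sqrt{s'}}.$$

Apply Theorem 3 with $80000s$ in place of $s$ and with $s'=\lfloor s/2\rfloor$. Together with Theorem 2, it bounds the largest possible gain from queries, $\sup_{\mathcal D}\mathrm{Free}_{80000s}/\mathrm{Opt}_s$, as follows.

| Hölder exponent | Lower bound | Upper bound |
|---|---|---|
| $0<z\le1$ | $\Omega((\log s/\log\log s)^{z/2})$ | $O((\log s)^{z/2})$ |
| $z>1$ | $\Omega(\log s/\log\log s)$ | $O(\log s)$ |

The $k$-median setting ($z=1$) and the $k$-means setting ($z=2$) therefore behave differently. We do not remove the $\log\log s$. The Fourier Entropy–Influence conjecture would remove it (Remark 12).

The first question has a positive answer by a simple explicit rule (Theorem 7), provided that queries and sampled points are charged to one budget. The rule in Theorem 2 comes from the minimax theorem, and we do not know how to compute it efficiently. In polynomial time we obtain the factor $O(\log n)$ (Corollary 9).

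Appendix A compares these results with earlier work and credits the techniques we borrow.

## 2 Problem Formulation

### 2.1 Our Model

**Definition 4 (Query-free rule).** A query-free rule of size $s$ is a random pair $(S,w)$, with $S\subseteq\mathcal D$, $|S|\le s$ and $w:S\to\mathbb R_+$, whose law does not depend on $\ell$. Its error is $\sup_\ell(\mathbb E\,\Delta(S)^2)^{1/2}$, over admissible $\ell$.

**Definition 5 (Adaptive algorithm).** An adaptive algorithm with $s$ evaluations knows $\mathcal D$, may use randomness, and reads $\ell$ at up to $s$ points, each chosen after seeing the earlier values. It outputs any estimate of $\sum_e\ell(e)$. Its error is defined in the same way.

A selection algorithm that makes $q$ queries, in any number of rounds, and then returns $s'$ weighted points is an adaptive algorithm with $q+s'$ evaluations. In particular, $\mathrm{Opt}_s\le\mathrm{Free}_s$.

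### 2.2 Assumptions on $\ell$

Let $\rho$ be the shortest-path distance on $\mathcal D$ when each pair $x,y$ is joined by an edge of length $\|x-y\|^z$. Let $\mathcal F$ be the set of real functions that are $1$-Lipschitz for $\rho$. The admissible losses are exactly the nonnegative members of $\mathcal F$. For $z\le1$ we have $\rho(x,y)=\|x-y\|^z$. For $z>1$, the proof of Theorem 2 uses only that $\rho$ is a pseudometric.

### 2.3 Clustering Preliminaries

For a pseudometric $\rho'$ on $\mathcal D$, let $\Phi_k(\rho')$ be the minimum of $\sum_x\rho'(x,Z)$ over sets $Z\subseteq\mathcal D$ of at most $k$ centers.

**Definition 6 (Observable clustering cost).** A *prior* is a finitely supported distribution $\Pi$ on $\mathcal F$. Set
$$\rho_\Pi(x,y)=\big(\mathbb E_{f\sim\Pi}(f(x)-f(y))^2\big)^{1/2},\qquad \Psi_k(\mathcal D)=\sup_\Pi\Phi_k(\rho_\Pi).$$

Since $\rho_\Pi\le\rho$, we have $\Psi_k\le\Phi_k(\rho)\le2^z\Phi_{k,z}$. The gap can be arbitrarily large. Take $z=1$, fix $k$, and let $\mathcal D$ be a fine discretization of the unit sphere in high dimension. Then $\Phi_{k,1}=\Omega(n)$, while concentration of measure gives $\Psi_k\le\Psi_1=O(n/\sqrt d)$.

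Below, $c$ and $C$ are positive constants that may change from line to line. Points are counted with multiplicity, and $\log$ is in base $2$.

## 3 Algorithmic Results

### 3.1 An Algorithm for the Query-Free Case

Our rule pairs an importance-sampled point far from the center of a cluster with a uniform point near it. The two weights always add up to the size of the cluster, so the unknown loss at the center cancels from the error.

> **Algorithm 1: Query-Free-Selection**
>
> **Input:** clusters $C_1,\dots,C_k$ with centers $c_1,\dots,c_k$, numbers $v(e)\ge0$, and an integer $t\ge1$. Write $v(A)=\sum_{e\in A}v(e)$ and $V=v(\mathcal D)$.
>
> For each cluster $C_i$, independently, with $m=|C_i|$:
> 1. If $m=1$ or $v(C_i)=0$, output a uniform point of $C_i$ with weight $m$ and go to the next cluster.
> 2. Let $F$ consist of the $\lfloor m/2\rfloor$ points of $C_i$ with largest $v$. For $e\in F$, set $p(e)=\frac1{2|F|}+\frac{v(e)}{2v(F)}$.
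> 3. Repeat $t_i=\lceil t\,v(C_i)/V\rceil$ times: draw $x\sim p$ and an independent uniform $y\in C_i\setminus F$. Output $x$ with weight $\frac1{t_i\,p(x)}$ and $y$ with weight $\frac1{t_i}\big(m-\frac1{p(x)}\big)$.

**Theorem 7.** *Algorithm 1 is unbiased and outputs at most $2(k+t)$ points, with nonnegative weights summing to $n$. Let $\ell$ be a fixed or random function, independent of the algorithm, such that $\mathbb E(\ell(e)-\ell(c_i))^2\le v(e)^2$ for all $i$ and $e\in C_i$. Then $\mathbb E\,\Delta(S)^2\le16V^2/t$.*

Taking $v(e)=\Lambda_i\|e-c_i\|^z$ gives the per-cluster assumption of [ACH+24]. So $O(k+\varepsilon^{-2})$ points achieve their additive error, without queries and without the term $\varepsilon\sum_e\ell(e)$.

Theorem 2(a) follows by running Algorithm 1 on the best clustering for $\rho_\Pi$ and applying the minimax theorem. Both proofs are in Appendix B.1.

### 3.2 A Lower Bound for Adaptive Algorithms

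A prior with large clustering cost need not be hard for adaptive algorithms, since a few queries may reveal which loss was drawn. We use the prior only to find many well-separated sets. Raising or lowering the loss independently around these sets then gives a hard distribution. The main step handles one distance scale.

**Lemma 8.** *Let $\Pi$ be a prior, $U\subseteq\mathcal D$, $r>0$, $m\ge1$ and $k\ge2$, with $|U|\le km$. Suppose that for each $x\in U$, at most $m$ points $y\in U$ have $\rho_\Pi(x,y)<r$. Then $U$ contains disjoint sets, each of size at most $136m$ and of total size at least $|U|/8$, whose pairwise $\rho$-distances are at least $cr/(\log k)^\beta$. The constant $c$ is absolute.*

The proof splits $U$ softly along a binary tree of depth $O(\log k)$, so that each point gets a distribution over the leaves. In a general metric, the effects of moving a point add up over the levels, which costs $\log k$. In Euclidean space with $z\le1$, the splits can be made smooth. Their first-order effects then form a martingale, which costs only $\sqrt{\log k}$ in Euclidean distance. We prove the lemma in Appendix B.2, and deduce Theorem 2(b) and the next corollary in Appendix B.3.

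**Corollary 9.** *Run Algorithm 1 on a constant-factor $k$-median solution for $\rho$, with $v(e)=\rho(e,c_i)$ and $t=k=20000s$. This polynomial-time rule has error $O(\log n)\cdot\mathrm{Opt}_s(\mathcal D)$.*

## 4 Datasets on Which Queries Help

We first build a metric space. Let $M=4\lceil\sqrt s\rceil$ and $K=\Gamma M$, where $\Gamma$ is a large absolute integer. Let $q\in[s,2s)$ be a power of two, and set

$$G=\{0,1/q,\dots,1-1/q\}^M,\qquad X=[K]\times G.$$

The distance $\rho_0$ is the $\ell_\infty$ distance within each copy of $G$, and is $1$ between different copies. We turn $X$ into a Euclidean dataset by the following lemma, with $\eta=1/s$.

**Lemma 10.** *Let $(X,\rho_0)$ be a finite metric space of diameter at most $1$, and let $z,\eta>0$. There are a Euclidean dataset $\mathcal D$ and a map $\phi:\mathcal D\to X$, with fibers of equal size, such that:*

*(i) For each admissible $\ell$, there is $f:X\to\mathbb R$ with $|f(x)-f(y)|\le\rho_0(x,y)^\beta$ and $\frac1n\sum_e(\ell(e)-f(\phi(e)))^2\le\eta^2$.*

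*(ii) Each $e\in\mathcal D$ has a probability measure $\mu_e$ on at most two points of $X$, which is the point mass at $\phi(e)$ for all but $\eta n$ points $e$. For every nonnegative $1$-Lipschitz $f$ on $X$, the loss $e\mapsto c_z\int f\,d\mu_e$ is admissible. Here $c_z>0$ depends only on $z$.*

The grid $G$ carries many orthogonal Lipschitz functions, which defeats query-free rules. However, any single Hölder function on it can be learned from few samples. To see this, write the coordinates in binary, so that $G$ becomes the Boolean cube with $M\log q$ bits. Denote its characters by $\chi_J$ and Fourier coefficients by $\hat h(J)$. Call $h$ *regular* if $|h|\le1$ and $|h(x)-h(y)|\le\|x-y\|_\infty^\beta$.

**Lemma 11.** *For every regular $h$ and every integer $2\le T\le q$,*
$$\mathbb E\,h^2\le C\,T^{-2\beta}+T^{CT}\max_{|J|\le T}|\hat h(J)|,$$
*where $C$ is absolute.*

Fix $T=\Theta(\log s/\log\log s)$ so that the factor $T^{CT}$ above is at most $s^{1/20}$. Let $t=\lceil s^{1/5}\rceil$.

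> **Algorithm 2: One-Round-Selection**
> 1. Query $\ell$ at a uniform $e_0\in\mathcal D$. For each copy $a\in[K]$, also query $t$ independent uniform points $e_{a,1},\dots,e_{a,t}$ of $\phi^{-1}(\{a\}\times G)$.
> 2. For $|J|\le T$, set $y_{a,J}=\frac1t\sum_i(\ell(e_{a,i})-\ell(e_0))\,\chi_J(\phi(e_{a,i}))$.
> 3. For each $a$, find a regular $g_a$ minimizing $\max_{|J|\le T}|\hat g_a(J)-y_{a,J}|$. Together they define $g:X\to[-1,1]$.
> 4. Sort $\mathcal D$ by $g\circ\phi$ and lay its points out as consecutive unit intervals of $[0,n)$. Cut $[0,n)$ into $s'$ equal strata.
> 5. **Output:** from each stratum independently, the point at a uniform position, with weight $n/s'$.

Lemma 10, Lemma 11 and Theorem 3 are proved in Appendices B.4, B.5 and B.6.

**Remark 12.** The Fourier Entropy–Influence conjecture [FK96] would give Fact D below without the factor $\ln(T+1)$. Our proof would then give Lemma 11 with $e^{CT}$ in place of $T^{CT}$. One could take $T=\Theta(\log s)$, and the gain from queries would be $\Theta((\log s)^\beta)$. None of our results assumes the conjecture.

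## A Further Related Work

**Integration of Lipschitz functions.** The closest results for arbitrary distributions are those of Creutzig, Dereich, Müller-Gronbach and Ritter [CDMR09]. They bound the randomized error from above by a quantization cost, and from below by differences of consecutive quantization costs. The sphere example shows that these bounds can be arbitrarily far apart for fixed $s$. Their upper bound uses cluster centers as control variates and is already query-free, with signed weights. Algorithm 1 is a variant of that idea.

Das and Kempe [DK11] treat a single sample in a metric space. They show that post-processing its value does not help, and give a lower bound that loses a factor exponential in the doubling dimension. For other convex symmetric classes, Heinrich [Hei24] shows that adaptivity can improve mean estimation by a power of $s$. Theorem 2 rules this out for Hölder losses on any dataset. Cohen-Addad et al. [CKM+26] replace the clustering cost by a low-rank cost, under a different assumption on the loss.

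**Techniques.** Random signs on disjoint bumps go back to Bakhvalov [Bak59]. The radii in Appendix B.3 are due to Mettu and Plaxton [MP03], and the use of their sum to [BCIS05]. The name of $\Psi_k$ follows Gromov's observable diameter, and Step 1 of Appendix B.2 uses the Gromov–Milman argument from expansion to concentration [GM83]. We round with exponential clocks, as in [BNS13]. Lemma 8 resembles the higher-order Cheeger inequalities [LOT14, LRTV12], which control edge boundaries where we need distances.

The example in Section 4 is suggested by Austin's theorem that Lipschitz functions on the $\ell_\infty$ cube are close to juntas [Aus13]. Our quantitative input is [KKL+20]. The rank argument is standard [Alo09], and products of functions are used for integration lower bounds in [HKNV22]. For $z\le1$, Lemma 10 uses mod-2 homology covers as in [AGS12], and is akin to the snowflake embeddings of [ANN18].

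## B Deferred Proofs

Besides textbook tools, we use four published results. All constants in them are absolute.

**Fact A** ([LL86]). If $u:\mathbb R^d\to\mathbb R$ is bounded and $L$-Lipschitz and $a>0$, there is a differentiable $L$-Lipschitz function $h$ with $|h-u|\le a$ whose gradient is $(CL^2/a)$-Lipschitz.

**Fact B** ([Erd45]). Let $a_1,\dots,a_s\ge a>0$, and let the $\sigma_i$ be independent uniform signs. Then $\sum\sigma_ia_i$ lies in a given half-open interval of length $2a$ with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le\min(1/2,s^{-1/2})$.

**Fact C** ([Ess68]). For independent symmetric random variables $Y_i$ and any real $u$,
$$\Pr\Big[\big|u+\textstyle\sum_iY_i\big|\le\frac12\Big]\le C\big(\sum_i\mathbb E\min(Y_i^2,1)\big)^{-1/2}.$$

**Fact D** ([KKL+20], from Theorem 1.3). For $b:\{0,1\}^N\to\{0,1\}$, let $I(b)=\sum_J|J|\,\hat b(J)^2$. For every integer $T\ge1$,
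$$\sum_{|J|\le T}\hat b(J)^2\ln\frac1{\hat b(J)^2}\le C\,I(b)\ln(T+1).$$

### B.1 Proofs of Theorem 7 and Theorem 2(a)

*Proof of Theorem 7.* Clusters handled in line 1 are estimated without bias, and without error under the hypothesis on $\ell$. Take any other cluster and put $R_i=v(C_i)$. Its estimate is the average of $t_i$ independent copies of
$$Y=\frac{\ell(x)}{p(x)}+\Big(m-\frac1{p(x)}\Big)\ell(y).$$
The weights are nonnegative because $1/p(x)\le2|F|\le m$. Since $\mathbb E[1/p(x)]=|F|$, we have $\mathbb E[Y\mid\ell]=\sum_{e\in C_i}\ell(e)$.

At least $m/2$ points of $C_i$ have $v$-value at least $v(y)$, so $v(y)\le2R_i/m$. Also $v(x)/p(x)\le2R_i$. For fixed $x$ and $y$, the triangle inequality in $L_2$ gives
$$\big(\mathbb E_\ell(Y-m\ell(c_i))^2\big)^{1/2}\le v(x)/p(x)+m\,v(y)\le4R_i.$$
Hence $\mathbb E\,\Delta(S)^2\le\sum_i16R_i^2/t_i\le16V^2/t$. Cluster $i$ contributes at most $2(1+tR_i/V)$ points, which gives the size bound. ∎

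*Proof of Theorem 2(a).* Consider all random vectors $w\in\mathbb R_+^{\mathcal D}$ with at most $4k$ nonzero entries, total $n$ and mean $\mathbf 1$. Their covariance matrices $\Sigma$ form a compact convex set. The mean squared error on $f$ is $\langle\Sigma,ff^\top\rangle$. It does not change when a constant is added to $f$, so we restrict to the compact set of $f\in\mathcal F$ that vanish at a fixed point.

Each element of the convex hull of the matrices $ff^\top$ equals $\mathbb E_\Pi ff^\top$ for some prior $\Pi$. Apply Theorem 7 to an optimal $k$-median clustering for $\rho_\Pi$, with $v(e)=\rho_\Pi(e,c_i)$ and $t=k$. This gives a $\Sigma$ with $\langle\Sigma,\mathbb E_\Pi ff^\top\rangle\le16\Psi_k^2/k$. By the minimax theorem, one $\Sigma$ satisfies this bound for all priors at once. ∎

### B.2 Proof of Lemma 8

Put $\gamma=r/14$. Call a probability measure $\nu$ on $U$ *spread* if every set of at most $m$ points has measure at most $1/4$.

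**Step 1: every spread $\nu$ admits sets $A,B\subseteq U$ of measure at least $1/8$ with $\rho(A,B)\ge\gamma$.**

Let $N(A)=\{x\in U:\rho(x,A)<\gamma\}$. Choose $A$ of largest measure subject to $\nu(A)\le5/8$ and $\nu(N(A))\le\frac54\nu(A)$. The empty set qualifies. Let $B=U\setminus N(A)$, so that $\nu(B)\ge7/32$. It remains to rule out $\nu(A)<1/8$.

Suppose that $\nu(A)<1/8$. Then $\nu(B)>1/2$. Every $A'\subseteq B$ with $\nu(A')\le1/2$ satisfies
$$\nu(N(A')\cap B)\ge\tfrac54\nu(A'),\tag{1}$$
since otherwise $A\cup A'$ would be a better choice than $A$.

Let $\nu_B$ be $\nu$ conditioned on $B$. Take any $f\in\mathcal F$, let $f_0$ be a median of $f$ under $\nu_B$, and set $B_j=\{x\in B:f(x)>f_0+j\gamma\}$. Since $N(B_{j+1})\cap B\subseteq B_j$, inequality (1) gives $\nu_B(B_j)\le\frac12(4/5)^j$. The lower tail is bounded in the same way. So for independent $x,y\sim\nu_B$,
$$\mathbb E(f(x)-f(y))^2\le2\,\mathbb E(f(x)-f_0)^2\le2\gamma^2\sum_{j\ge0}(2j+1)(4/5)^j=90\gamma^2.$$
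Averaging over $f\sim\Pi$ gives $\mathbb E\rho_\Pi(x,y)^2\le90\gamma^2$.

On the other hand, $\nu$ is spread and $\nu(B)>1/2$, so $\rho_\Pi(x,y)\ge r$ with probability at least $1/2$. Hence $\mathbb E\rho_\Pi(x,y)^2\ge98\gamma^2$, a contradiction.

**Step 2: splitters.** For such $A$ and $B$, we construct a *splitter* $h$ with $|h|\le1/2$ and $h(y)-h(x)\ge1/4$ for all $x\in A$, $y\in B$.

- If $\beta=1$, take $h=\frac12\min(1,\rho(\cdot,A)/\gamma)$. It is $(1/\gamma)$-Lipschitz for $\rho$.
- If $z\le1$, the Euclidean distance from $A$ to $B$ is at least $R:=\gamma^{1/z}$. Apply Fact A with $a=1/8$ to $\frac12\min(1,\operatorname{dist}(\cdot,A)/R)-\frac14$. Then $\|\nabla h\|\le1/R$, and $\nabla h$ is $(C/R^2)$-Lipschitz.

**Step 3: the tree.** For sign strings $\alpha$, define positive functions on $U$ by
$$p_\emptyset=1,\qquad p_{\alpha\sigma}=p_\alpha\cdot\frac{1+\sigma h_\alpha}2\quad(\sigma=\pm1).$$
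The functions on each level sum to $1$. To choose $h_\alpha$, put $a_\alpha=\sum_x\sqrt{p_\alpha(x)}$ and $b_\alpha=\sum_xp_\alpha(x)$. If $a_\alpha^2<16mb_\alpha$, let $h_\alpha=0$. Otherwise $\nu=\sqrt{p_\alpha}/a_\alpha$ is spread, by Cauchy–Schwarz, and we let $h_\alpha$ be its splitter.

Write $h_\alpha=\cos2\vartheta$ with $\vartheta\in[0,\pi/2]$. Then
$$a_{\alpha+}^2+a_{\alpha-}^2=\sum_{x,y}\sqrt{p_\alpha(x)p_\alpha(y)}\,\cos(\vartheta(x)-\vartheta(y)).$$
If $h_\alpha=0$, this equals $a_\alpha^2$. For a splitter, $|\vartheta(x)-\vartheta(y)|\ge1/8$ on $A\times B$ and on $B\times A$, so it is at most $(1-c_0)a_\alpha^2$ with $c_0=(1-\cos\frac18)/32$. In both cases,
$$a_{\alpha+}^2+a_{\alpha-}^2\le(1-c_0)a_\alpha^2+16c_0\,m\,b_\alpha.$$
The $b_\alpha$ on each level sum to $|U|$. We stop at depth $L=\lceil c_0^{-1}\ln k\rceil$ and obtain
$$\sum_{\text{leaves }\alpha}a_\alpha^2\le(1-c_0)^L|U|^2+16m|U|\le17m|U|.\tag{2}$$

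**Step 4: stability.** Let $\delta=c_1\gamma L^{-\beta}$, where $c_1\le1/4$ is a small absolute constant. Call a leaf $\alpha$ *stable at $x$* if $p_\alpha(y)\ge p_\alpha(x)/2$ for all $y\in U$ with $\rho(x,y)<\delta$. We claim that for every $x\in U$,
$$\sum_{\alpha\text{ stable at }x}p_\alpha(x)\ge\tfrac12.\tag{3}$$

Let $\alpha=(\sigma_1,\dots,\sigma_L)$, and let $h_i$ be the function used at the node $(\sigma_1,\dots,\sigma_{i-1})$. Then
$$\frac{p_\alpha(y)}{p_\alpha(x)}=\prod_{i=1}^L(1+u_i),\qquad u_i=\frac{\sigma_i(h_i(y)-h_i(x))}{1+\sigma_ih_i(x)}.$$
If $\beta=1$, then $|u_i|\le2c_1/L$, and every leaf is stable.

Now let $z\le1$. Then $\rho(x,y)<\delta$ implies $\|y-x\|\le c_1R/\sqrt L$, so $|u_i|\le2c_1/\sqrt L\le1/2$. Using $\ln(1+u)\ge u-u^2$ and expanding each $h_i$ at $x$,
$$\ln\frac{p_\alpha(y)}{p_\alpha(x)}\ge\langle D_\alpha,y-x\rangle-Cc_1^2,\qquad D_\alpha=\sum_{i=1}^L\frac{\sigma_i\nabla h_i(x)}{1+\sigma_ih_i(x)}.$$
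Draw $\alpha$ with probability $p_\alpha(x)$. Given the earlier signs, $\sigma_i=\sigma$ with probability $(1+\sigma h_i(x))/2$. So the terms of $D_\alpha$ are martingale differences of norm at most $2/R$, and $\mathbb E\|D_\alpha\|^2\le4L/R^2$.

By Markov's inequality, $\|D_\alpha\|\le3\sqrt L/R$ with probability at least $1/2$. In that event the logarithm above is at least $-3c_1-Cc_1^2\ge-\ln2$, for all these $y$ at once. This proves (3).

**Step 5: rounding.** Give the leaves independent standard exponential variables $\xi_\alpha$. Let $Q_\alpha$ be the set of $x\in U$ at which $\alpha$ is stable and
$$p_\alpha(x)/\xi_\alpha>2p_{\alpha'}(x)/\xi_{\alpha'}\quad\text{for all leaves }\alpha'\ne\alpha.$$
If $x\in Q_\alpha$ and $y\in Q_{\alpha'}$, with $\alpha\ne\alpha'$ and $\rho(x,y)<\delta$, then
$$\frac{p_\alpha(x)}{\xi_\alpha}>\frac{2p_{\alpha'}(x)}{\xi_{\alpha'}}\ge\frac{p_{\alpha'}(y)}{\xi_{\alpha'}}>\frac{2p_\alpha(y)}{\xi_\alpha}\ge\frac{p_\alpha(x)}{\xi_\alpha},$$
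which is impossible. So the sets $Q_\alpha$ are at pairwise distance at least $\delta\ge cr/(\log k)^\beta$.

If $\alpha$ is stable at $x$, then $\Pr[x\in Q_\alpha]=p_\alpha(x)/(2-p_\alpha(x))$, which lies between $p_\alpha(x)/2$ and $p_\alpha(x)$. By (3), $\mathbb E\sum_\alpha|Q_\alpha|\ge|U|/4$. By (2),
$$\mathbb E\sum_\alpha|Q_\alpha|^2\le\sum_\alpha\sum_{x,y}\min(p_\alpha(x),p_\alpha(y))\le\sum_\alpha a_\alpha^2\le17m|U|.$$
So the sets larger than $136m$ contain at most $|U|/8$ points in expectation. For some outcome, the remaining sets contain at least $|U|/8$ points. ∎

### B.3 Proofs of Theorem 2(b) and Corollary 9

*Proof of Theorem 2(b).* Assume $\Psi_k>0$, and fix $\Pi$ with $\Phi_k(\rho_\Pi)\ge\Psi_k/2$.

**Radii.** For $\tau>0$, define $r(x)>0$ by
$$\sum_{y\in\mathcal D}(r(x)-\rho_\Pi(x,y))_+=\tau.$$
The function $r$ is $1$-Lipschitz for $\rho_\Pi$, and hence for $\rho$. At most $2\tau/r(x)$ points lie within $\rho_\Pi$-distance $r(x)/2$ of $x$.

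The ratio $\sum_xr(x)/\tau$ is continuous in $\tau$ and tends to $1$ as $\tau\to\infty$. For small $\tau$ it equals the number of points that are distinct under $\rho_\Pi$. This number exceeds $k$, because $\Phi_k(\rho_\Pi)>0$. So we may fix $\tau$ with $\sum_xr(x)=k\tau$.

Scan the points by increasing $r$, and make $x$ a center if no earlier center is within $\rho_\Pi$-distance $2r(x)$. The balls of radius $r(x)$ around the centers $x$ are disjoint. The sum of $r$ over each ball is at least $\tau$, since $r(y)\ge r(x)-\rho_\Pi(x,y)$. So there are at most $k$ centers, and
$$\Psi_k/2\le\Phi_k(\rho_\Pi)\le2\sum_xr(x)=2k\tau.\tag{4}$$

**Separated sets.** Let $U_j=\{x:2^j\le r(x)<2^{j+1}\}$. Keep either the even or the odd $j$, so that the kept scales satisfy $\sum_j2^j|U_j|\ge k\tau/4$. Lemma 8 applies to each nonempty $U_j$, with radius $2^{j-1}$ and $m=2\tau/2^j$. It gives sets at pairwise distance at least $\theta2^j$, where $\theta=c/(\log k)^\beta\le1/2$.

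Points of kept scales $j>j'$ are at distance at least $2^j-2^{j'+1}\ge2^{j-1}$, because $r$ is Lipschitz. So any two of our sets, of scales $j\ge j'$, are at $\rho$-distance at least $\theta2^j$.

Give a set $Q$ of scale $j$ the mass $2^j|Q|$. Each mass is at most $272\tau$, and the total is at least $k\tau/32$. Greedily forming groups of mass between $\tau$ and $273\tau$ gives at least $(k/32-1)/273\ge2s$ groups. Keep $2s$ of them.

**The hard losses.** For $Q$ of scale $j$, let $g_Q=(\theta2^{j-1}-\rho(\cdot,Q))_+$. These functions are $1$-Lipschitz and have disjoint supports. For independent uniform signs $\sigma_i$, let
$$\ell=\ell_0+\frac12\sum_{i=1}^{2s}\sigma_i\sum_{Q\text{ in group }i}g_Q,$$
where the fixed constant $\ell_0$ makes $\ell$ nonnegative. At most two bumps contribute to any difference $\ell(x)-\ell(y)$, so $\ell$ is admissible. Each sign has coefficient at least $a:=\theta\tau/4$ in $\sum_e\ell(e)$.

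An evaluation reveals at most one sign. Given the algorithm's randomness and observations, at least $s$ signs are therefore still independent and uniform. Put $u=\max(1,\lfloor\sqrt s/2\rfloor)\ge\sqrt s/4$. By Fact B applied to $u$ adjacent intervals, the algorithm misses by at least $ua$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of signs. Finally, (4) gives $ua\ge\theta\sqrt s\,\Psi_k/(64k)$, as required. ∎

*Proof of Corollary 9.* If $\rho_\Pi$ is replaced by $\rho$ in the hypothesis of Lemma 8, standard ball growing gives its conclusion with separation $\delta=r/(\log n+2)$. Indeed, pick a remaining point, and let $B_j$ be the set of remaining points within distance $j\delta$ of it. Some $j\le\log n$ has $|B_{j+1}|\le2|B_j|$. Keep $B_j$, which has at most $m$ points, remove $B_{j+1}$, and repeat. At least half of the points are kept.

The preceding proof, with $\rho$ in place of $\rho_\Pi$, now gives $\mathrm{Opt}_s\ge c\,\Phi_k(\rho)/(\sqrt s\log n)$. By Theorem 7, the rule has error $O(\Phi_k(\rho)/\sqrt k)$. The clustering can be found in polynomial time [AGK+04]. ∎

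### B.4 Proof of Lemma 10

**The case $z\le1$.** Consider edge sets $E$ of the complete graph on $X$, and let $\operatorname{len}(E)$ be the total $\rho_0$-length. Fix $o\in X$. Let $\mathcal E_x$ be the family of edge sets whose set of odd-degree vertices is $\{o\}\triangle\{x\}$.

If $E\in\mathcal E_x$ and $E'\in\mathcal E_y$ with $x\ne y$, then $E\triangle E'$ contains a path from $x$ to $y$. So $\operatorname{len}(E\triangle E')\ge\rho_0(x,y)$. Toggling the edge $xy$ is a bijection $\mathcal E_x\to\mathcal E_y$ that attains equality.

Let the fiber over $x$ be $\mathcal E_x^N$, for a large $N$. Represent $e=(E_1,\dots,E_N)$ by the vector with coordinates $\sqrt{\rho_0(u,v)/N}\cdot\mathbf 1[uv\in E_i]$, indexed by $i$ and the edge $uv$. Then
$$H(e,e'):=\|e-e'\|^2=\frac1N\sum_i\operatorname{len}(E_i\triangle E_i')$$
is a metric, and $\|e-e'\|^z=H(e,e')^\beta\ge\rho_0(\phi(e),\phi(e'))$. This gives (ii), with point masses and $c_z=1$.

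For (i), let $f(x)$ be the mean of $\ell$ on the fiber over $x$. Toggling $xy$ in every $E_i$ shows that $|f(x)-f(y)|\le\rho_0(x,y)^\beta$.

For $a>0$ we have $H^\beta\le a^\beta+a^{\beta-1}H$. Hence $\tilde\ell(e)=\min_{e'}(\ell(e')+a^{\beta-1}H(e,e'))$ is within $a^\beta$ of $\ell$. Changing one $E_i$ changes $\tilde\ell$ by at most $a^{\beta-1}|X|^2/N$. By the Efron–Stein inequality, the standard deviation of $\ell$ on each fiber is at most $a^\beta+a^{\beta-1}|X|^2/\sqrt N$. Choose $a$ small and then $N$ large.

**The case $z>1$.** Place $X$ at the vertices of a regular simplex of side $R$. Subdivide each edge $xy$ into $m_{xy}=\lceil(R^z/\rho_0(x,y))^{1/(z-1)}\rceil$ equal steps. For large $R$,
$$\rho_0(x,y)/2\le m_{xy}(R/m_{xy})^z\le\rho_0(x,y).\tag{5}$$
Let $\phi$ send each subdivision point to an endpoint of its edge. Add copies of the vertices until the fibers have equal size and the subdivision points form a fraction at most $\min(\eta,\eta^2)$ of $\mathcal D$.

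By (5), an admissible loss varies by at most $\rho_0(x,y)\le1$ along the edge $xy$. So its restriction $f$ to the vertices satisfies (i).

For (ii), let $\mu_e$ be given by the barycentric coordinates of $e$, so that $\int f\,d\mu_e$ interpolates $f$ linearly. Consider two points at distance $u$.

- If they lie on one edge, their values differ by at most $2u^z$, by (5).
- If they lie on edges with a common vertex, both are within $2u/\sqrt3$ of it. Their values differ by at most $4(2u/\sqrt3)^z$.
- If they lie on disjoint edges, then $u\ge R/\sqrt2\ge1$, and their values differ by at most $1$.

So $c_z=\frac14(\sqrt3/2)^z$ works. ∎

### B.5 Proof of Lemma 11

Let $\kappa=\max_{|J|\le T}|\hat h(J)|$ and $\|h\|^2=\mathbb E\,h^2$.

**Correlation with Boolean functions.** Let $b$ be Boolean, and call $J$ *heavy* if $|J|\le T$ and $\hat b(J)^2\ge T^{-2\Gamma_1T}$. The sets with $|J|>T$ carry Fourier weight at most $I(b)/T$. By Fact D, so do the other non-heavy sets, if $\Gamma_1$ is a large constant. By Parseval, the sum of $|\hat b(J)|$ over heavy sets is at most $T^{\Gamma_1T}$. Hence
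$$\mathbb E[hb]\le T^{\Gamma_1T}\kappa+\|h\|\sqrt{2I(b)/T}.\tag{6}$$

**Level sets.** Let $\theta>0$ satisfy $\xi:=\theta^{1/\beta}\ge4/q$. We claim that some Boolean $b$ has
$$\mathbf 1[h>2\theta]\le b\le\mathbf 1[h>\theta],\qquad I(b)\le\Pr[h>\theta]/\xi.\tag{7}$$

Let $A=\{h>2\theta\}$. If $A$ is empty, take $b=0$. Otherwise, every grid point with $h\le\theta$ is at $\ell_\infty$-distance at least $\xi$ from $A$. On $[0,1]^M$, let $\psi$ be the function $\frac32-\frac2\xi\operatorname{dist}_\infty(\cdot,A)$ truncated to $[0,1]$. On the cell $y+[0,1/q)^M$, it equals $1$ if $y\in A$ and $0$ if $h(y)\le\theta$. Also $\|\nabla\psi\|_1\le2/\xi$ almost everywhere. Therefore $\int\|\nabla\psi\|_1\le2\Pr[h>\theta]/\xi$.

Put $b(y)=\mathbf 1[\psi(y+\zeta)>u]$, with $\zeta\in[0,1/q)^M$ and $u\in(0,1)$ uniform. Flipping the $j$-th binary digit of coordinate $i$ moves $y_i+\zeta_i$ within a dyadic interval of length $2^{1-j}$. For uniform $y$, it therefore changes $b$ with probability at most $2^{1-j}\int|\partial_i\psi|$. These probabilities sum to $4\,\mathbb E I(b)$. So $\mathbb E I(b)\le\frac12\int\|\nabla\psi\|_1$, which proves (7).

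**Summing over levels.** Let $\theta_j=2^j(\Gamma_2/T)^\beta$ for $j\ge0$, where $\Gamma_2\ge4$ is a large constant. Then $\theta_j^{1/\beta}\ge2^j\Gamma_2/T\ge4/q$. For each $j$ with $\theta_j<1/2$, take $b_j$ from (7). Chebyshev's inequality gives
$$I(b_j)/T\le\|h\|^2/(\theta_j^2\,2^j\,\Gamma_2).$$
Each product $hb_j$ is nonnegative, and $h^2\le4\theta_jhb_j$ wherever $2\theta_j<h\le4\theta_j$. These $\theta_j$ sum to at most $1$. So (6) gives
$$\mathbb E\big[h^2\mathbf 1[h>2\theta_0]\big]\le4\sum_j\theta_j\mathbb E[hb_j]\le4T^{\Gamma_1T}\kappa+4\|h\|^2\sqrt{2/\Gamma_2}\sum_{j\ge0}2^{-j/2}.$$
For large $\Gamma_2$, the last term is at most $\|h\|^2/4$. The same bound holds for $-h$. Hence $\|h\|^2\le4\theta_0^2+8T^{\Gamma_1T}\kappa+\|h\|^2/2$, and the lemma follows. ∎

### B.6 Proof of Theorem 3

**Part (a).** Choose $f:X\to[-1,1]$ independently on each copy of $G$, as follows. With probability $1/2$, take the constant $1$. Otherwise pick uniform distinct $j,j'\in[M]$, and take $\cos2\pi(x_j-x_{j'})$ or $\sin2\pi(x_j-x_{j'})$ with equal probability. These two functions have mean zero on $G$. In all cases, multiply by a uniform sign.

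The function $f$ is $4\pi$-Lipschitz, so $\ell(e)=\frac{c_z}{4\pi}\int(1+f)\,d\mu_e$ is admissible. By averaging, it suffices to prove the bound for this random loss and each fixed $(S,w)$.

Set $\omega=\frac Kn\sum_{e\in S}w(e)\mu_e$, a signed measure on at most $2s$ points of $X$. Let $Y_a$ be the $\omega$-integral of $f$ over copy $a$, minus the mean of $f$ on that copy. The $Y_a$ are independent and symmetric. By Lemma 10(ii),
$$\Delta(S)\ge\frac{c_zn}{4\pi K}\Big(\big|u+\textstyle\sum_aY_a\big|-2\eta K\Big),\tag{8}$$
where $u$ does not depend on $f$. For large $s$ we have $2\eta K\le1/4$.

At least $K/2$ copies contain at most $4s/K\le M/4$ support points of $\omega$. We show that each such copy satisfies
$$\mathbb E\min(Y_a^2,1)\ge\frac1{32M}.\tag{9}$$
Let $W$ be the $\omega$-mass of the copy. If $|W-1|\ge1/2$, the constant functions already give (9). So assume $W>1/2$, and consider the Hermitian $M\times M$ matrix
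$$A_{jj'}=\sum_{x\text{ in the copy}}\omega(x)\,e^{2\pi\mathrm i(x_j-x_{j'})}.$$
Its diagonal entries equal $W$, and its rank is at most $M/4$.

Call row $j$ *light* if $\sum_{j'\ne j}\min(|A_{jj'}|^2,1)\le1/4$, and suppose that $m$ rows are light. Their principal submatrix has trace $mW$ and squared Frobenius norm at most $2mW^2$. By Cauchy–Schwarz on its eigenvalues, its rank is at least $m/2$. So $m\le M/2$, and the average of $\min(|A_{jj'}|^2,1)$ over $j\ne j'$ is at least $1/(8M)$. For the cosine and the sine, $Y_a$ is, up to sign, the real and the imaginary part of $A_{jj'}$. This proves (9).

Therefore $\sum_a\mathbb E\min(Y_a^2,1)\ge\Gamma/64$. For large $\Gamma$, Fact C and (8) give $\Delta(S)\ge c_zn/(16\pi K)$ with probability at least $1/2$. Since $K=O(\sqrt s)$, this proves (a).

**Part (b).** Algorithm 2 makes $1+Kt=O(s^{7/10})$ queries, all in one round. Take $f$ from Lemma 10(i), and set $f'=f-f(\phi(e_0))$. Its restriction $f'_a$ to each copy is regular. Let
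$$\kappa_a=\max_{|J|\le T}|\hat f'_a(J)-y_{a,J}|.$$
There are at most $(1+M\log q)^T$ sets $J$. Conditionally on $e_0$, apply Hoeffding's maximal inequality to the empirical means of the functions $f'_a\chi_J$. Bounding the contribution of $\ell-f\circ\phi$ by Lemma 10(i), we get
$$\frac1K\sum_a\mathbb E\kappa_a\le\sqrt{\frac{2\ln\big(2(1+M\log q)^T\big)}t}+2\eta=O(s^{-1/10}\log s).$$

The function $f'_a$ is a candidate in line 3. So the regular function $(f'_a-g_a)/2$ has all its coefficients of degree at most $T$ bounded by $\kappa_a$. Write $\ell=f(\phi(e_0))+g\circ\phi+R$, and let $\|R\|^2=\frac1n\sum_eR(e)^2$. Lemma 11 and the choice of $T$ give
$$\mathbb E\|R\|^2=O\big(T^{-2\beta}+s^{-1/20}\log s+\eta^2\big)=O(T^{-2\beta}).$$

Given the queries, the final sample is unbiased. The oscillations of $g\circ\phi$ over the strata sum to at most $2$, so its variances within the strata sum to at most $1$. Those of $R$ sum to at most $s'\|R\|^2$. Hence
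$$\mathbb E\,\Delta(S)^2\le2\Big(\frac n{s'}\Big)^2\big(s'\,\mathbb E\|R\|^2+1\big)=O\Big(\frac{n^2}{s'}\,T^{-2\beta}\Big),$$
where the last step uses $s'\ge(\log s)^2\ge T^{2\beta}$. ∎

## References

- [ACH+24] K. Axiotis, V. Cohen-Addad, M. Henzinger, S. Jerome, V. Mirrokni, D. Saulpic, D. Woodruff, M. Wunder. Data-efficient learning via clustering-based sensitivity sampling: foundation models and beyond. ICML 2024. arXiv:2402.17327.
- [AGK+04] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. SIAM J. Comput., 2004.
- [AGS12] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. Geom. Funct. Anal., 2012.
- [Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput., 2009.
- [ANN18] A. Andoni, A. Naor, O. Neiman. Snowflake universality of Wasserstein spaces. Ann. Sci. Éc. Norm. Supér., 2018.
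- [Aus13] T. Austin. On the failure of concentration for the $\ell_\infty$-ball. arXiv:1309.3315.
- [Bak59] N. S. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik MGU, 1959.
- [BCIS05] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP 2005.
- [BNS13] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.
- [CDMR09] J. Creutzig, S. Dereich, T. Müller-Gronbach, K. Ritter. Infinite-dimensional quadrature and approximation of distributions. Found. Comput. Math., 2009. See also arXiv:math/0601240.
- [CKM+26] V. Cohen-Addad, S. Kunapuli, V. Mirrokni, M. Nikdan, D. Woodruff, S. Zhou. Active learning with low-rank structure for data selection. arXiv:2606.16045.
- [DK11] A. Das, D. Kempe. Estimating the average of a Lipschitz-continuous function from one sample. arXiv:1101.3804.
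- [Erd45] P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.
- [Ess68] C.-G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrsch. Verw. Gebiete, 1968.
- [FK96] E. Friedgut, G. Kalai. Every monotone graph property has a sharp threshold. Proc. Amer. Math. Soc., 1996.
- [GM83] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.
- [Hei24] S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.
- [HKNV22] A. Hinrichs, D. Krieg, E. Novak, J. Vybíral. Lower bounds for integration and recovery in $L_2$. J. Complexity, 2022.
- [KKL+20] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, M. Safra. Towards a proof of the Fourier–entropy conjecture? Geom. Funct. Anal., 2020. arXiv:1911.10579.
- [LL86] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.
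- [LOT14] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.
- [LRTV12] A. Louis, P. Raghavendra, P. Tetali, S. Vempala. Many sparse cuts via higher eigenvalues. STOC 2012.
- [MP03] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.
- [SS18] O. Sener, S. Savarese. Active learning for convolutional neural networks: a core-set approach. ICLR 2018.
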